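# Large Stepsize Gradient Descent Can Overfit in Logistic Regression, and Small Batches Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent (GD) with a large constant stepsize $\eta$ reaches logistic loss $\epsilon$ in a number of steps polylogarithmic in $1/\epsilon$. We determine what this acceleration costs in test error. With a small margin $\gamma$, $n\ge\gamma^{-4}$ examples and $T\ge n^3$ steps, the worst-case test error of GD is $\min\{1,d_{\rm eff}/n\}$ up to a factor $O(\ln(e+n/d_{\rm eff}))$, where $d_{\rm eff}=\gamma^{-2}(1+\eta/\ln T)$. In particular, accelerated GD can fit the sample and yet misclassify 90% of the population for exponentially many steps. We then prove that stochastic gradient descent with a large constant stepsize has the same polylogarithmic acceleration at every batch size $b$, and that its test error is $\widetilde O(b^2/n)$ for fixed margin. A second lower bound shows that $b=\widetilde\Theta(\sqrt n)$ is the critical batch size, above which large stepsizes can again overfit.

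## 1 Introduction

Most models in machine learning are trained by gradient steps on an empirical loss $L=\frac1n\sum_{i=1}^nL_i$. With a constant stepsize $\eta$ and batch size $b$, the iterates are

$$
w_{t+1}:=w_t-\frac{\eta}{b}\sum_{i\in\mathcal B_t}\nabla L_i(w_t),\qquad t=0,1,2,\ldots,\tag{SGD}
$$

where the $\mathcal B_t$ are independent, uniformly random $b$-element subsets of $\{1,\ldots,n\}$. The case $b=n$ is gradient descent (GD). Classical theory takes $\eta$ small enough that each step of GD lowers the loss. Practical stepsizes are often much larger, and training then proceeds at the *edge of stability*, with an oscillating loss (Cohen et al., 2021).

Logistic regression on separable data is a basic model in which such stepsizes provably help. Wu et al. (2024) showed that they reduce the number of GD steps needed for loss $\epsilon$ from $\widetilde O(1/\epsilon)$ to $\widetilde O(1/\sqrt\epsilon)$. Crawshaw and Liu (2026) removed the dependence on $\epsilon$ in two dimensions. Gong and Li (2026) proved a bound polylogarithmic in $1/\epsilon$ in every dimension, using $\eta=1/\epsilon$. Wen et al. (2026) found the exact exponent of the unstable phase for fixed sample size and small margin, and Musat and Boumal (2026) showed that the dependence on $\epsilon$ disappears for each fixed dataset.

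Our starting point is the work of Gong and Li (2026). Like the other results above, it concerns the training loss of full-batch GD, which leaves two questions. First, does the classifier that is found so quickly generalize? Small stepsizes never overfit on separable data (Shamir, 2021), but that theory does not cover the accelerated regime. Second, does the acceleration survive minibatch noise? Wu et al. (2024) left open whether large stepsizes benefit SGD.

We answer both questions. Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$, and let $z_i:=y_ix_i$. We run (SGD) from $w_0:=0$ on the logistic loss and measure the test error:

$$
L(w):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-\langle w,z_i\rangle}\big),\qquad
\operatorname{err}(w):=\Pr_{(x,y)\sim\mathcal D}\big[\langle w,yx\rangle\le0\big].
$$

The paper makes four contributions.

- **The test error of GD.** After $T$ steps, GD generalizes in the worst case like a learner in dimension $\gamma^{-2}(1+\eta/\ln T)$. Our upper and lower bounds locate the onset of overfitting at $\eta\asymp\gamma^2n\ln T$, with no logarithmic gap.
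- **Acceleration of SGD without overfitting.** For fixed margin and every batch size, SGD with $\eta=1/\epsilon\ge b$ has loss at most $\epsilon$ after $n\operatorname{polylog}(n/\epsilon)$ steps. For $b=1$ this is a polylogarithmic number of passes, and the test error is $\operatorname{polylog}(n/\epsilon)/n$.
- **A critical batch size.** Batches well below $\sqrt n$ generalize at every stepsize polynomial in $n$. Batches slightly above $\sqrt n$ do not.
- **Proof techniques.** We bound the test error by the total coefficient that the algorithm gives to the examples, truncating each coefficient at one. To control this total for SGD, we adapt the nested intervals of Gong and Li (2026) to trajectories on which misclassified examples can go unnoticed. Our lower bounds make the algorithm memorize most of the sample and then unlearn the feature that those examples share.

**Notation.** The letters $c,C,\gamma_0$ denote positive absolute constants, and $c,C$ may change between occurrences. For a horizon $T\ge1$ and a stepsize $\eta\ge1$, put $\Lambda:=2+\ln(\eta T)$. The notation $\widetilde O$ hides polylogarithmic factors, whose degree may depend on the margin when the margin is fixed.

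### 1.1 Related Work

**Logistic regression.** GD converges in direction to the max-margin classifier for small stepsizes (Soudry et al., 2018) and, under nondegeneracy assumptions, for all constant stepsizes (Wu et al., 2023). Finite-time risk bounds of order $\widetilde O(1/(\gamma^2n))$ are known for small stepsizes (Shamir, 2021; Schliserman and Koren, 2023). Wu et al. (2025) obtain risk bounds with large stepsizes by adding a regularizer. Adaptive or increasing stepsizes also accelerate training (Zhang et al., 2025; Kale et al., 2026). As $\eta\to\infty$, rescaled GD becomes the batch perceptron (Tyurin, 2025; Musat and Boumal, 2026), and our second lower bound uses a variant of this correspondence.

**SGD with large stepsizes.** Wu et al. (2024) bound the time-averaged risk of one-pass SGD. Emmanouilidis et al. (2026a) show that minibatch SGD enters a stable region, with a bound on the entry time that is linear in $\eta$; see also Emmanouilidis et al. (2026b). Kale et al. (2026) obtain a polylogarithmic hitting time with stepsizes that depend on the observed loss. To our knowledge, no polylogarithmic bound was known for SGD with a constant stepsize.

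**Batch size and generalization.** Keskar et al. (2017) observed that large batches can hurt test accuracy. Amir et al. (2021) separated SGD from GD using specially designed convex losses. Our separation holds for the logistic loss and for multi-pass SGD.

## 2 Main Results

**Assumption 2.1 (Bounded and separable distribution).** There are $\gamma\in(0,1]$ and a unit vector $w_*$ such that $\|x\|\le1$ and $\langle w_*,yx\rangle\ge\gamma$ almost surely under $\mathcal D$.

Throughout, $n\ge2$, $\eta\ge1$ and $0<\delta<1$. Our first theorem is stated in terms of the effective dimension

$$
d_{\rm eff}:=\frac1{\gamma^2}\Big(1+\frac{\eta}{\ln T}\Big).
$$

**Theorem 2.2 (Test error of GD).** *Let $b=n$.*

**(i) Upper bound.** *Under Assumption 2.1, if $T\ge n^3$, then with probability at least $1-\delta$,*

$$
\operatorname{err}(w_T)\le\frac Cn\Big(d_{\rm eff}\ln\Big(e+\frac n{d_{\rm eff}}\Big)+\ln\frac1\delta\Big).
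$$

**(ii) Lower bound.** *If $\gamma\le\gamma_0$, $n\ge\gamma^{-4}$ and $T\ge Cn/\gamma^2$, then some distribution satisfying Assumption 2.1 has*

$$
\mathbb E\operatorname{err}(w_T)\ge c\min\{1,d_{\rm eff}/n\}.
$$

**(iii) Overfitting.** *If $\gamma\le\gamma_0$ and $n\ge\gamma^{-4}$, there is a distribution satisfying Assumption 2.1, depending only on $n$ and $\gamma$, with the following property. Whenever $T\ge Cn/\gamma^2$ and $\eta\ge C\gamma^2n\Lambda$, with probability at least $0.9$ we have $\operatorname{err}(w_t)\ge0.9$ for every $t\in[Cn/\gamma^2,T]$, and also for every $t\le T$ at which $w_t$ classifies the whole sample correctly.*

Where (i) and (ii) both apply, the worst-case error tends to zero as $n\to\infty$ if and only if $\eta=o(\gamma^2n\ln T)$. Thus, for large stepsizes, the implicit bias toward the max-margin classifier needs $\exp(\Theta(\eta/(\gamma^2n)))$ steps to restore generalization in the worst case.

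For general batch sizes, define

$$
K:=\min\{d,\lfloor2\gamma^{-2}\rfloor\},\qquad R:=72\Lambda^2/\gamma^2,\qquad \Gamma:=R^{2K+3}.
$$

**Theorem 2.3 (Acceleration and test error of SGD).** *Under Assumption 2.1, let $1\le b\le n$ and $T\ge16n\Gamma\delta^{-2}(\gamma^{-2}+b/\eta)$. With probability at least $1-4\delta$, both of the following hold.*

**(i) Training loss.** *For every $t\ge T$, $\displaystyle L(w_t)\le\frac{2b\Gamma}{\delta^2\eta T}\le\frac1\eta$.*

**(ii) Test error.** *$\displaystyle\operatorname{err}(w_T)\le\frac{C\Lambda\Gamma}{\delta}\cdot\frac{b^2}n$.*

Part (i) uses only the randomness of the batches, so it holds for every fixed dataset with margin $\gamma$. Part (ii) becomes vacuous near $b=\sqrt n$, and this is unavoidable.

**Theorem 2.4 (Critical batch size).** *Let $n\ge C$, $\sqrt n\ln^4n\le b\le n/2$ and $\eta\ge n^{40}$. There is a distribution satisfying Assumption 2.1 with $\gamma=10^{-4}$ such that, with probability at least $1/20$, $\operatorname{err}(w_t)\ge0.9$ for every $t\in[7n,n^2]$.*

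The proofs are in Section 3 and Appendices A and B.

**Parameter dependence.** For fixed $\gamma$, the factor $\Gamma$ is polylogarithmic in $\eta T$, uniformly in the dimension. For fixed $\delta$ and $\eta\ge b$, the condition of Theorem 2.3 therefore holds once $T\ge n\operatorname{polylog}(n\eta)$. The condition $T\ge n^3$ in Theorem 2.2(i) serves to obtain sharp logarithms. At every horizon and every batch size, with probability at least $1-\delta$,

$$
\operatorname{err}(w_T)\le C\Big(L(w_T)+\frac{(\eta+\Lambda)\ln n}{\gamma^2n}+\frac{\ln(1/\delta)}n\Big).\tag{1}
$$

**Comparisons with prior results.** The iterates can have norm of order $\eta/\gamma$, so norm-based margin bounds give only $\widetilde O(\eta^2/(\gamma^2n))$. Theorem 2.2 shows that the true dependence on $\eta$ is linear.

For fixed small margin, part (iii) applies to the stepsize $\eta=\Theta(T)$ of Wu et al. (2024) once $T\gg n\ln n$. It applies to the stepsize $\eta=1/\epsilon$ of Gong and Li (2026) once $1/\epsilon\gg n\ln n$. In both cases the iterate whose training loss is certified can have test error at least $0.9$. Theorem 2.3(i) extends the polylogarithmic rate of Gong and Li (2026) from $b=n$ to all batch sizes, with a larger exponent.

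No choice of constant stepsize lets GD match SGD.

**Corollary 2.5 (Separation).** *Fix $\gamma\le\gamma_0$ and $A\ge1$, let $n$ be sufficiently large, and let $T=n^2$.*

*(i) For every $\eta\ge1$, there is a distribution satisfying Assumption 2.1 on which, with probability at least $0.9$, GD has $L(w_T)\ge n^{-C}$ or $\operatorname{err}(w_T)\ge0.9$.*

*(ii) On every such distribution, with probability at least $0.9$, SGD with $b=1$ and $\eta=n^A$ has $L(w_T)\le n^{-A}$ and $\operatorname{err}(w_T)=\widetilde O(1/n)$.*

**Table 1.** Reaching training loss $\epsilon=n^{-A}$, for fixed $A\ge40$ and fixed small margin. The lower bounds hold with constant probability.

| Batch size | Stepsize | Steps | Worst-case test error |
|---|---|---|---|
| $n$ | $\Theta(1)$ | $\widetilde O(1/\epsilon)$ | $\widetilde O(1/n)$ (Shamir, 2021) |
| $n$ | $1/\epsilon$ | $\widetilde O(n)$ (Gong and Li, 2026) | $\ge0.9$ (Theorem 2.2) |
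| $\sqrt n\ln^4n\le b\le n/2$ | $1/\epsilon$ | $\widetilde O(n)$ (Theorem 2.3) | $\ge0.9$ (Theorem 2.4) |
| $b\le\sqrt n$ | $1/\epsilon$ | $\widetilde O(n)$ (Theorem 2.3) | $\widetilde O(b^2/n)$ (Theorem 2.3) |

**Limitations.** The lower bounds use worst-case distributions of dimension polynomial in $n$, and they do not exclude stopping before the sample is fitted. The exponents in $\Gamma$ and in Theorem 2.4 are not optimized. We prove that the threshold $\sqrt n$ is sharp up to logarithms, but not that the rate $b^2/n$ is attained below it.

## 3 Analysis

Every iterate is a nonnegative combination of the examples. We show that its test error is governed by the sum of its coefficients, each truncated at one. The untruncated sum is $\widetilde O(\eta/\gamma^2)$, which gives the upper bound for GD. For small batches the truncated sum is far smaller, because only a few steps have a significant coefficient. We then turn to the lower bounds.

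### 3.1 Update geometry

Let $\ell(u):=\ln(1+e^{-u})$, $q(u):=-\ell'(u)=1/(1+e^u)$, and $G(w):=\frac1n\sum_iq(\langle w,z_i\rangle)$. We have $q\le\ell$ everywhere, and $e^{-u}/2\le\ell(u)\le2q(u)$ for $u\ge0$. In particular,

$$
nG(w)\le1/2\quad\Longrightarrow\quad L(w)\le2G(w),\tag{2}
$$

because the hypothesis makes all margins nonnegative.

At step $t$, each example $i\in\mathcal B_t$ receives the *coefficient* $\frac\eta bq(\langle w_t,z_i\rangle)$. Let $\mu_t\in(0,\eta)$ be the sum of these coefficients. Then $w_{t+1}=w_t+\mu_tv_t$, where $v_t$ is a convex combination of the examples in $\mathcal B_t$. Every vector $v$ in the convex hull of the examples has $\|v\|\le1$ and $\langle v,w_*\rangle\ge\gamma$.

The first lemma is a version of the perceptron argument of Novikoff (1962); compare Musat and Boumal (2026).

**Lemma 3.1 (Trajectory estimates).** *For every sequence of batches,*

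$$
\mu_t\langle w_t,v_t\rangle\le\Lambda\mu_t+\frac1T,\qquad S:=\sum_{t<T}\mu_t\le\frac{\eta+3\Lambda}{\gamma^2}.\tag{3}
$$

*Proof.* For every $u$ we have $(u-\Lambda)q(u)\le e^{-\Lambda}\le1/(\eta T)$. Summing over the batch gives the first bound. Expanding $\|w_{t+1}\|^2$ and summing over $t$ then gives

$$
\gamma^2S^2\le\langle w_T,w_*\rangle^2\le\|w_T\|^2\le(2\Lambda+\eta)S+2.
$$

If $S\ge1$, then $2\le\Lambda S$ and the second bound follows. Otherwise it is trivial. ∎

The second lemma is a stochastic form of the stable phase of Wu et al. (2024), in the spirit of Emmanouilidis et al. (2026a).

**Lemma 3.2 (Stable phase).** *Fix the sample. If $L(w_t)\le\gamma^2b/(2\eta n)$, then $\mathbb E[L(w_{t+1})\mid w_t]\le L(w_t)$.*

*Proof.* Write $G:=G(w_t)$. For every batch, $\mu_t\le\eta nG/b\le\gamma^2/2$. Since $\ell''\le q$ and $q(u+s)\le e^{|s|}q(u)$, Taylor's theorem gives

$$
L(w_{t+1})\le L(w_t)+\langle\nabla L(w_t),\mu_tv_t\rangle+\mu_t^2G.
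$$

Now $\mathbb E[\mu_tv_t]=-\eta\nabla L(w_t)$, $\|\nabla L(w_t)\|\ge\gamma G$, and $\mathbb E\mu_t^2\le\gamma^2\eta G/2$. The expected change is therefore at most $-\eta\gamma^2G^2/2$. ∎

### 3.2 From coefficients to test error

The next proof combines Maurey's randomized rounding (Pisier, 1981) with the perceptron covering argument of Zhang (2002). Composing two such estimates is familiar from the theory of entropy numbers; see Williamson et al. (2000).

**Lemma 3.3.** *Fix $\rho>0$ and integers $1\le k\le M$. With probability at least $1-\delta$, every $w=\sum_{i\le n}\alpha_iz_i$ with $\alpha_i\ge0$, $\sum_i\min\{1,\alpha_i/\rho\}\le k$ and $\sum_i\alpha_i/\rho\le M$ satisfies*

$$
\operatorname{err}(w)\le\frac Cn\Big(V(w)+k\ln\Big(e+\frac{nM}{k^2}\Big)+\ln\frac1\delta\Big),
$$

*where $V(w):=\#\{i\le n:\langle w,z_i\rangle\le2\rho\}$.*

*Proof.* Rescale $w$ so that $\rho=1$. We may assume $k\le n/3$. Draw a second sample $z_{n+1},\ldots,z_{2n}$. Let $\mathcal N$ be the set of vectors in $\mathbb Z^{2n}$ with at most $6k$ nonzero entries and $\ell_1$ norm at most $6M$. Then

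$$
|\mathcal N|\le\sum_{j\le6k}2^j\binom{2n}j\binom{6M}j\le(5nM/k^2)^{6k}.
$$

For $N\in\mathbb Z^{2n}$ write $w^N:=\sum_jN_jz_j$.

*Covering.* We claim that for every admissible $w$, some $N\in\mathcal N$ has $|\langle w-w^N,z_j\rangle|\le1$ for all $j\le2n$. Round each $\alpha_i$ to an adjacent integer $N_i$, independently and without bias. Both the variance of $N_i$ and $\Pr[N_i\ne0]$ are at most $\min\{1,\alpha_i\}$. Hence

$$
\mathbb E\Big[\frac{\|w-w^N\|^2}k+\frac{|\operatorname{supp}N|}k+\frac{\|N\|_1}M\Big]\le3.
$$

Fix an outcome at which the sum is at most $3$. While some $j$ has $|\langle w-w^N,z_j\rangle|>1$, change $N_j$ by the sign of this inner product. Each change lowers $\|w-w^N\|^2$ by more than one, so there are at most $3k$ changes. This proves the claim.

*Symmetrization.* Let $u:=8\ln(2|\mathcal N|/\delta)$, and let $E$ be the event that some admissible $w$ has $n\operatorname{err}(w)\ge6V(w)+2u$. Given such a $w$, Chebyshev's inequality shows that it errs on at least $3V(w)+u$ points of the second sample with probability at least $1/2$. In that case, take $N$ from the claim. The set $\{j\le2n:\langle w^N,z_j\rangle\le1\}$ has at least $u$ elements, and at most a quarter of them lie in the first sample.

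The class $\mathcal N$ is invariant under permutations. We may therefore fix the $2n$ points, which fixes these sets, and split the points into halves at random. By the inequality of Hoeffding (1963) for sampling without replacement, a given set of size at least $u$ is this unbalanced with probability at most $e^{-u/8}$. Thus $\Pr[E]\le2|\mathcal N|e^{-u/8}=\delta$. ∎

Taking $\rho=1$ and $k=M=\lceil(\eta+3\Lambda)/\gamma^2\rceil$, and using $V(w)\le nL(w)/\ell(2)$, proves (1).

*Proof of Theorem 2.2(i).* We may assume $d_{\rm eff}\le cn$ for a small constant $c$. Then $\gamma^2\ge1/n$ and $\eta\le n\ln T\le T$. Hence $\Lambda\le3\ln T$, and (3) gives $S\le9d_{\rm eff}\ln T$. For GD we have $\mu_t=\eta G(w_t)$, so some $s<T$ satisfies

$$
\eta nG(w_s)\le9cn^2\ln T/T\le T^{-1/4}/8,
$$

where we used $n\le T^{1/3}$. By (2), $L(w_s)\le T^{-1/4}/(4\eta n)\le\gamma^2/(2\eta)$. Lemma 3.2 is deterministic when $b=n$, so $L(w_T)\le L(w_s)$. Every example thus has loss at most $T^{-1/4}/4$, and hence margin greater than $\frac14\ln T$. Apply Lemma 3.3 with $\rho=\frac18\ln T$ and $k=M=\lceil72d_{\rm eff}\rceil$. ∎

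### 3.3 Counting significant steps

Fix the sample, and define the *weight* of step $t$ by $\kappa_t:=\min\{1,\mu_t\}$. For a set $I$ of steps, write $\kappa(I)$ and $\mu(I)$ for the corresponding sums.

**Proposition 3.4.** $\mathbb E\sum_{t<T}\kappa_t\le b\Gamma$.

The argument of Gong and Li (2026) starts its intervals at iterates with no negative margin. SGD may pass through long stretches without such iterates. We use a weaker requirement, which involves only the examples that are drawn later.

Let $\mathcal F_t$ be generated by $\mathcal B_0,\ldots,\mathcal B_{t-1}$, and let $W_t:=\mathbb E[\kappa_t\mid\mathcal F_t]\in(0,1]$. Put $N:=R^{K+1}$. Cut $\{0,\ldots,T-1\}$ into consecutive *blocks*, closing a block as soon as its weight reaches $N$. Each block has weight below $N+1$, and all but the last are closed. Call a step $a$ *bad* if

- $W_a<1/T$, or
- some later step $t$ of the same block has $W_t\ge W_a/2$ and $\langle w_a,z_i\rangle<0$ for some $i\in\mathcal B_t$.

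All other steps are *good*.

**Lemma 3.5.** *The expected total weight of the bad steps is at most $1+16(N+1)b\Lambda/\gamma^2$.*

*Proof.* Steps of the first kind have expected weight $\mathbb E\sum_aW_a\mathbf 1\{W_a<1/T\}\le1$.

Let $m_a$ be the probability that an independent batch contains an example with negative margin at $w_a$. If $\mathcal B_a$ contains one, then $\mu_a\ge\eta/(2b)$. Hence (3) gives $\mathbb E\sum_am_a\le8b\Lambda/\gamma^2$.

For $a<t$, let $\chi_{a,t}$ indicate that $a$ and $t$ lie in the same block. It is $\mathcal F_t$-measurable. Condition on $\mathcal F_t$ and use $\mathbf 1\{W_t\ge W_a/2\}\le2W_t/W_a$. The expected weight of steps of the second kind is then at most

$$
\sum_{a<t}\mathbb E\Big[\frac{2\kappa_am_a}{W_a}\chi_{a,t}W_t\Big]
=\sum_a\mathbb E\Big[\frac{2\kappa_am_a}{W_a}\sum_{t>a}\chi_{a,t}\kappa_t\Big]
\le2(N+1)\,\mathbb E\sum_am_a.
$$

The last step bounds the inner sum by $N+1$ and then conditions on $\mathcal F_a$. ∎

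**Lemma 3.6.** *In every closed block, the bad steps have weight at least one.*

*Proof.* Suppose their weight is below one. Then each of them has $\mu_t=\kappa_t$, so their total coefficient is also below one. Let $\theta:=\gamma^2/6$, so that $R=12\Lambda^2/\theta$. Call an interval $P$ *heavy* if $\mu(P)\ge\Lambda/\theta$, and let $\bar v(P):=\mu(P)^{-1}\sum_{t\in P}\mu_tv_t$.

*Claim.* Every interval $I$ of the block with $\kappa(I)\ge R$ contains a heavy interval $P$ and an interval $J$ such that $\kappa(J)\ge\kappa(I)/R$ and

$$
\langle\bar v(P),\bar v(P')\rangle\le3\theta\quad\text{for every heavy }P'\subseteq J.\tag{4}
$$

*Choosing a starting point.* Let $a_1$ be the first good step of $I$, and let $a_{j+1}$ be the first later good step of $I$ with $W_{a_{j+1}}<W_{a_j}/2$. There are at most $1+\log_2T\le2\Lambda$ such steps. Cut $I$ just before each of them. The part preceding $a_1$ has weight below one, so some piece $I'$, starting at a good step $a$, has $\kappa(I')\ge(\kappa(I)-1)/(2\Lambda)$. Every good $t\in I'$ has $W_t\ge W_a/2$. Since $a$ is good,

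$$
\langle w_a,v_t\rangle\ge0\quad\text{for every good }t\in I'\setminus\{a\}.\tag{5}
$$

*Choosing a scale.* For $t\in I'$ let $\sigma_t:=\mu([a,t))\le e^\Lambda$. The steps with $\sigma_t<\Lambda/\theta$ have weight at most $\Lambda/\theta+1$. Group the others by the value of $\lfloor\log_{1+\theta}(\theta\sigma_t/\Lambda)\rfloor$. This gives at most $3\Lambda/\theta$ intervals, so one of them, $J$, has

$$
\kappa(J)\ge\frac\theta{3\Lambda}\Big(\frac{\kappa(I)-1}{2\Lambda}-\frac\Lambda\theta-1\Big)\ge\frac{\theta\kappa(I)}{12\Lambda^2}=\frac{\kappa(I)}R.
$$

Let $s:=\min J$ and $P:=[a,s)$. Then $P$ is heavy, $\bar v(P)=(w_s-w_a)/\sigma_s$, and $\|w_t-w_s\|\le\theta\sigma_s$ on $J$. For good $t\in J$, (5) and (3) give

$$
\mu_t\langle\bar v(P),v_t\rangle\le\theta\mu_t+\frac{\mu_t\langle w_t,v_t\rangle}{\sigma_s}\le2\theta\mu_t+\frac1T.
$$

For bad $t$ the left side is at most $\mu_t$. Summing over $P'$ gives $\langle\bar v(P),\bar v(P')\rangle\le2\theta+2/\mu(P')\le3\theta$, which proves the claim.

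*Iterating.* Apply the claim $K+1$ times, first to the block and then each time to the last interval $J$. By (4), we obtain $m=K+1$ vectors of the convex hull with pairwise inner products at most $\gamma^2/2$. The squared norm of their sum lies between $m^2\gamma^2$ and $m+m^2\gamma^2/2$, so $m\le2/\gamma^2$. Such vectors are also linearly independent (Gong and Li, 2026, Lemma 3.3 and its general form in Appendix B.2), so $m\le d$. This contradicts the definition of $K$. ∎

*Proof of Proposition 3.4.* The two lemmas bound the expected number of closed blocks. Hence

$$
\mathbb E\sum_{t<T}\kappa_t\le(N+1)\big(2+16(N+1)b\Lambda/\gamma^2\big)\le68N^2b\Lambda/\gamma^2\le b\Gamma.\qquad∎
$$

*Proof of Theorem 2.3.* Let $X_t:=\eta nG(w_t)/b$. Since $\mu_t\le X_t$, we have $\kappa_t\ge\mu_t\min\{1,X_t\}/X_t$, and therefore $W_t\ge\frac bn\min\{1,X_t\}$. Proposition 3.4 gives $\mathbb E\sum_{t<T}\min\{1,X_t\}\le n\Gamma$. With probability at least $1-\delta$, some $s<T$ thus has $X_s\le n\Gamma/(\delta T)<1$.

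The condition on $T$ gives

$$
L_1:=\frac{2b\Gamma}{\delta^2\eta T}\le\min\Big\{\frac{\gamma^2b}{8\eta n},\frac1{8n}\Big\},
$$

and (2) gives $L(w_s)\le\delta L_1$. Start at the first time the loss is at most $\delta L_1$, and stop when it exceeds $L_1$. By Lemma 3.2 the stopped loss is a nonnegative supermartingale. By the maximal inequality, it exceeds $L_1$ with probability at most $\delta$. This proves (i) with probability at least $1-2\delta$.

On this event every example has loss at most $1/8<\ell(2)$ at $w_T$, so all margins exceed $2$. Let $\alpha_i$ be the total coefficient of example $i$ in $w_T$. Each step involves $b$ examples, so with probability at least $1-\delta$,

$$
\sum_i\min\{1,\alpha_i\}\le b\sum_{t<T}\kappa_t\le b^2\Gamma/\delta.
$$

Lemma 3.3 with $\rho=1$, $k=\lceil b^2\Gamma/\delta\rceil$ and $M=\max\{k,\lceil\eta T\rceil\}$ proves (ii), since $n\le T$. ∎

### 3.4 How large steps overfit

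Both lower bounds use a *bulk* of examples, each the sum of a shared feature and a private orthogonal coordinate. A training example whose private coordinate is much larger than $\Lambda$ contributes almost no gradient. If this holds for every bulk example in the sample, none of them reacts when other examples push the shared feature slightly below zero. Every unseen bulk example is then misclassified.

For GD, symmetry spreads a total coefficient of order $\eta/\gamma^2$ equally over the bulk. This suffices to memorize a bulk of mass $p$ when $\eta/(\gamma^2np)\gg\Lambda$.

**Proposition 3.7.** *Let $b=n$, $\gamma\le\gamma_0$, $n\ge\gamma^{-4}$ and $1/(\gamma^2n)\le p\le0.95$. There is a distribution satisfying Assumption 2.1, depending only on $n,\gamma,p$, with the following property. If $T\ge Cn/\gamma^2$ and $\eta\ge C\gamma^2np\Lambda$, then with probability at least $0.9$ there is a time $t_3\le Cn/\gamma^2$ such that no iterate before $t_3$ classifies the sample correctly, and $\operatorname{err}(w_t)\ge0.99p$ for all $t\in[t_3,T]$.*

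For SGD, Lemma 3.1 allows only $O(b)$ full-size coefficients when $\gamma$ is fixed and $\eta\ge\Lambda$. Our second construction spends polylogarithmically many of them to steer the bulk margin to a prescribed positive value. At that value an entire batch is memorized with small coefficients. About $(n/b)\ln n$ such rounds cover the sample, which is affordable once $b^2\gg n$.

Appendix B proves Proposition 3.7 and Theorem 2.4.

## 4 Conclusion

For separable logistic regression, the worst-case test error of GD grows linearly with the stepsize until it reaches a constant. SGD retains the polylogarithmic acceleration of large stepsizes, and it avoids this cost when the batch size is well below $\sqrt n$. The exact rate below the critical batch size, and the best exponent of the logarithms, remain open.

**AI use statement.** This paper, including its proofs, was produced by an AI system.

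## A Proofs for Section 2

We specify each distribution through the law of $z=yx$. One may take $y$ to be an independent uniform sign and $x=yz$.

### A.1 Proof of Theorem 2.2(ii) and (iii)

Part (iii) is Proposition 3.7 with $p=0.95$.

For (ii), let $p:=\min\{0.95,\eta/(C\gamma^2n\Lambda)\}$. If $\eta\le T^3$, then $\Lambda\le6\ln T$. Otherwise $\eta/\Lambda\ge c\sqrt\eta\ge cn$. In both cases

$$
\max\{p,1/(\gamma^2n)\}\ge c\min\{1,d_{\rm eff}/n\}.
$$

If $p\ge1/(\gamma^2n)$, Proposition 3.7 finishes the proof. Otherwise use the standard instance with $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors, all but one of probability $1/n$. Each rare vector is absent from the sample with probability at least $1/4$, and it then has margin zero. The expected error is at least $c/(\gamma^2n)$. ∎

### A.2 Proof of Corollary 2.5

Part (ii) is Theorem 2.3 with $\delta=1/40$.

For (i), if $\eta\ge C\gamma^2n\Lambda$, apply Theorem 2.2(iii). Otherwise $\eta\le n^2$ for large $n$, so $\Lambda\le5\ln n$. Let $z=2\gamma e_1$ with probability $10/n$, and $z=e_2$ otherwise. With probability at least $0.9$, the first vector occurs between $1$ and $20$ times. Its margin then grows by at most $80\gamma^2\eta/n=O(\Lambda)$ per step, and by at most $1/T$ per step once it exceeds $\Lambda$. Its final margin is $O(\ln n)$, so $L(w_T)\ge n^{-C}$. ∎

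## B Proofs for Section 3

Notation introduced in each part is local to it. Dividing all examples by $a$ and multiplying the stepsize by $a^2$ leaves all margins unchanged. We may therefore use examples whose norm is bounded by an absolute constant.

### B.1 Proof of Proposition 3.7

We choose absolute constants in the order $c_0,C_1,\varepsilon,\beta,\gamma_0,C$. Given the earlier ones, $C_1$ and $C$ are sufficiently large and the others are sufficiently small. Note that $\eta\ge C\Lambda$.

**The distribution.** Take orthonormal vectors $e_0,\ldots,e_5,f,\xi_1,\ldots,\xi_{n^3}$, and put

$$
h:=18\gamma,\qquad g:=h/\beta,\qquad\nu:=\frac1{400h^2np},\qquad u:=10e_0-2e_1-e_2.
$$

| Type | Vector | Probability |
|---|---|---|
| starter | $f+2e_4$ | $0.01$ |
| two pumps | $gu\pm f$ | $0.01$ each |
| two dampers | $he_3\pm f$ | $0.01\varepsilon$ each |
| two probes | $he_1$ and $he_2$ | $10^4/n$ and $10^3/n$ |
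| bulk | $h(e_1-e_2-\nu e_0)+\xi_j$, $j$ uniform | $p$ |
| filler | $e_5$ | the rest |

The starter sets off an oscillation of the pumps, which builds a large component along $u$. The dampers end the oscillation. The bulk is then memorized, and the probes erase its shared feature.

All vectors have norm at most $3$. Each has inner product at least $h/2$ with $v:=e_0+2e_1+e_2+e_3+e_4+e_5$, and $\|v\|=3$. After division by $3$, they satisfy Assumption 2.1.

Since $ng^4\ge(18/\beta)^4$ and $np\ge\gamma_0^{-2}$, Chernoff bounds show that the following hold with probability at least $0.9$.

- The counts of the starter, of each pump and of each damper are within a factor $1\pm g^2$ of their means.
- The probe counts satisfy $1\le n_2\le n_1/8$ and $n_1\le2\cdot10^4$.
- The bulk count $N$ lies in $[np/2,2np]$, and the bulk indices $j$ are distinct.

We fix such a sample. Call an example *silent* when its margin is at least $\Lambda$. At any step, all silent examples together receive coefficient at most $1/T$.

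Let $H:=0.01\eta$, and let $a_t$ be the total coefficient of the pumps before step $t$. Put $y_t:=\langle w_t,f\rangle$, $\theta_t:=g\langle w_t,u\rangle$ and $\theta'_t:=h\langle w_t,e_3\rangle$. The pumps have margins $\theta_t\pm y_t$, and the dampers have margins $\theta'_t\pm y_t$. Since $\|u\|^2=105$,

$$
-2\beta g^2\eta\le\theta_{t+1}-\theta_t-105g^2(a_{t+1}-a_t)\le0,\qquad0\le\theta'_t\le h^2\eta t.\tag{6}
$$

For $\theta\ge0$ we have $q(\theta-|y|)\ge e^{|y|}q(\theta+|y|)$. Hence, as long as $\theta_t\ge0$, the net contribution of each pair moves $y_t$ toward zero whenever $|y_t|\ge1$. It follows that $y_t\ge-1.1H$. The starter, whose margin is at least $y_t+2(1-g^2)H$, is then silent after step zero.

**Step 1: Oscillation.** Let $t_0:=\lfloor c_0/g^2\rfloor$. We claim that for $1\le t\le t_0$, $y_t$ is within $O(tg^2H+t/T)$ of $H/2$ for odd $t$, and of $-H/2-\varepsilon H$ for even $t$. This holds at $t=1$.

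While it holds, $|y_t|\ge H/4$ and $\theta_t,\theta'_t\le H/8$. In each pair, one type has margin at most $-\Lambda$ and the other is silent. Therefore

$$
y_{t+1}=y_t-(1+\varepsilon)H\operatorname{sign}(y_t)+O(g^2H+1/T).
$$

Also $a_{t+1}-a_t\ge H/2$, as at step zero, so $\theta_t$ increases by (6) and remains nonnegative. This proves the claim, and it gives $105g^2a_{t_0}\ge c_0\eta/4$.

**Step 2: The pumps become silent.** Let $T_1:=\lceil C_1/g^2\rceil$ and $s:=2T_1$. Since $xq(x)\le1$ for all $x$, expanding the squared norm gives $\|w_t\|\le4\eta\sqrt t$. Every example has positive inner product with $v$, and the pumps have inner product $5g$. Thus

$$
a_t\le3\eta\sqrt t/g.\tag{7}
$$

By the choice of $C_1$, at some step $t_1\in[t_0,T_1)$ the pumps receive coefficient at most $c_0\eta/4000$. Both of their margins are then positive, so $|y_{t_1}|<\theta_{t_1}$. Put $\Theta:=105g^2a_{t_1}$, which satisfies $c_0\eta/4\le\Theta=O(\eta)$. By (6) and the choice of $\beta$, we have $\theta_t\ge0$ up to time $s$, and

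$$
\theta_t\ge0.9\Theta,\qquad\theta'_t\le\Theta/100\qquad(t_1\le t\le s).
$$

If the pumps receive at most $\Theta/1000$ at a step $t\ge t_1$, the two pairs together move $y_t$ by at most $\Theta/100$, by the choice of $\varepsilon$. Provided that $\theta$ has remained nonnegative, this gives

$$
|y_{t+1}|\le\max\{|y_t|,\Theta/4\}+1/T.\tag{8}
$$

Suppose in addition that $t<s$ and $|y_t|<\theta_t$. If $|y_t|<\Theta/4$, then (8) shows that the pumps are silent at $t+1$. Otherwise one damper is misclassified and the other is silent, so $|y_{t+1}|\le|y_t|-\varepsilon H/3$. By (6), $\theta$ falls by at most $\varepsilon H/6$. The pumps thus have margin at least $\varepsilon H/6\ge\Lambda$ and are again silent.

By induction, the pumps are silent on $(t_1,s]$. Since $|y_{t_1}|\le\Theta$ and $T_1\ge3\Theta/(\varepsilon H)$ for small $\gamma_0$, we also have $|y_s|\le\Theta/4+1$.

**Step 3: Coordinates for the remaining dynamics.** Let $A_t:=hga_t$ and $A:=A_s$. Let $B_t,P_t,P'_t$ be $h^2$ times the total coefficients, before step $t$, of the bulk, the first probe and the second probe. We omit the time index on these three when convenient. With $x_i:=h\langle w_t,e_i\rangle$,

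$$
x_0=10A_t-\nu B,\qquad x_1=-2A_t+B+P,\qquad x_2=-A_t-B+P'.
$$

The probes have margins $x_1$ and $x_2$. Put $D:=x_1-x_2=-A_t+2B+P-P'$. An unseen bulk example has margin $D-\nu x_0$. By symmetry, every bulk example in the sample has margin

$$
D-\nu x_0+\sigma B,\qquad\text{where }\ \sigma:=1/(h^2N)\in[200\nu,0.01].\tag{9}
$$

In one step, $B,P,P'$ increase by $\lambda,\lambda_1,\lambda_2$ times $q$ of the respective margin, where $(\lambda,\lambda_1,\lambda_2):=\frac{\eta h^2}n(N,n_1,n_2)$.

By Step 1 and (7), both $A_{t_0}$ and $A$ are of order $\beta\eta$, whereas $h^2\eta s=O(\beta^2\eta)$. Moreover, $\nu A$ is of order $\beta\eta/(\gamma^2np)$. The choices of $\beta$, $\gamma_0$ and $C$ therefore give

$$
B_s,P_s,P'_s,\lambda\le\frac{A_{t_0}}{100}\le\frac A{100},\qquad 8\lambda_2\le\lambda_1\le\min\{\lambda,\nu A\},\qquad\Lambda+4\le\nu A.\tag{10}
$$

Let $t^*$ be the first time in $[s,T]$ at which a pump is not silent, or $T$ if there is none. Steps 4 and 5 concern times in $[s,t^*]$, where $A\le A_t\le A+1$.

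**Step 4: The bulk is memorized.** By (10), $D<0$ and $x_1<0$ at time $s$. Let $t_2$ be the first later time with $D\ge0$. Up to $t_2$ we have $D\le2\lambda+\lambda_1\le0.03A$.

While $x_1<0$, each increment of $P$ is at least $\lambda_1/2\ge4\lambda_2$, so $P'\le0.01A+P/4$. The formula for $D$ then gives $2B+\frac34P\le1.05A$. Hence $B+P\le1.4A$, and $x_1$ remains negative. By induction,

$$
x_1<0,\qquad x_2<0,\qquad B\le0.53A\qquad(s\le t\le t_2).\tag{11}
$$

We claim that $B_{t_2}\ge A/5$. Otherwise $D\ge0$ forces $P_{t_2}>0.6A$. Until $P$ exceeds $A/2$, the margin (9) is at most $-A+2.01A/5+A/2<0$. During that time each increment of $B$ is at least $\lambda/2$, which is at least half the increment of $P$. Since $P$ gains at least $0.49A$, we obtain $B_{t_2}\ge0.245A$, a contradiction.

**Step 5: The bulk and the pumps stay silent.** When $D<0$ we have $q(x_1)\ge q(x_2)$, so $2B+P-P'$ does not decrease. At any other step it decreases by at most $\lambda_2$. Hence $D\ge-\lambda_2-1\ge-2\nu A$ from $t_2$ on. The margin (9) is then at least

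$$
-2\nu A-11\nu A+40\nu A\ge\Lambda.
$$

So the bulk is silent from $t_2$ on, and $B\le B_{t_2}+1\le0.54A$.

The first probe is silent whenever $x_1\ge\Lambda$. Consequently $x_1\le\Lambda+\lambda_1+2\le2\nu A$, and $x_2=x_1-D\le4\nu A$. By (11), these upper bounds also hold before $t_2$. Since $x_0\ge9.9A$ and $105A\ge\beta\Theta$,

$$
\theta_t=\beta^{-1}(10x_0-2x_1-x_2)\ge98A/\beta\ge0.9\Theta\qquad(s\le t\le t^*).
$$

By (8), $|y_t|\le\Theta/4+2$ on the same interval. The pumps are therefore silent at $t^*$, so $t^*=T$.

**Step 6: The shared feature is erased.** While $x_2\le0$, the quantity $P'$ gains at least $\lambda_2/2$ per step and stays below $2A$. Hence there is a first time $t_3\ge s$ with $x_2>0$, and

$$
t_3\le s+4A/\lambda_2+1\le Cn/\gamma^2.
$$

By (11), $t_3>t_2$. After $t_3$, only silent examples lower $x_2$, so $x_2\ge-2$. Every unseen bulk example then has margin at most $2\nu A+2-9.9\nu A<0$. These examples have total probability at least $p(1-n^{-2})\ge0.99p$.

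Finally, a pump has nonpositive margin at every $t\le t_0$. The second probe has nonpositive margin on $[t_0,s]$ by (10), and on $[s,t_3)$ by definition. So no iterate before $t_3$ classifies the sample correctly. ∎

### B.2 Proof of Theorem 2.4

We analyze an ideal process with exact arithmetic and then show that SGD follows it. Let $T:=n^2$, and let $Q\in[n^3,2n^3)$ be a power of two. For a large absolute constant $C_0$, put

$$
\omega:=Q^{-1},\qquad u:=Q^{-2},\qquad m:=\lceil C_0\ln^2n\rceil,\qquad r:=\lceil3(n/b)\ln n\rceil.
$$

Let $\vartheta\in[m/b,2m/b)$ be a power of two. The assumption on $b$ gives $rm^2\ln n=o(b)$.

**The ideal process.** Take orthonormal vectors $e_0,\ldots,e_4,\xi_1,\ldots,\xi_{n^3}$ and the following types.

| Type | Vector | Probability |
|---|---|---|
| bulk | $e_1+\xi_j$, $j$ uniform | $0.96$ |
| gate $\varepsilon\in\{0,2u,4u,8u,\ldots,1\}$ | $2e_2-\varepsilon e_1+\varepsilon^2\vartheta e_0$ | $m/(3b)$ for $\varepsilon=1$; the others share $m/(3b)$ equally |
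| clock | $e_3-e_0-e_2-ue_1$ | $1/n$ |
| offset | $e_4$ | $1/b$ |
| anchor | $1000e_0$ | the rest |

At step zero, every example in the batch receives coefficient $1/2$. Afterwards, an example in the batch receives coefficient $1$ if its margin is nonpositive, and $0$ otherwise. The one exception is that a bulk example with margin exactly zero receives $\omega$.

An example *fires* when it receives a nonzero coefficient. Write $y,x,k,s$ for the coordinates of the iterate along $e_0,e_1,e_2,e_3$, so that $s$ counts the firings of the clock. A bulk example is *fresh* until it first fires. A step $t\ge1$ is *open* if $x\le0$.

**A typical run.** The following hold with probability $1-o(1)$.

(a) The bulk indices are distinct. The batch $\mathcal B_0$ has at least $0.9b$ bulk examples and between $0.03b$ and $0.05b$ anchors.

(b) Each of the first $T$ batches contains at most $m$ gates, at least $m/4$ gates with $\varepsilon=1$, and a gate of every type.

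(c) At each step $t<T$ with at least $r$ fresh examples, the batch contains a fresh example.

(d) If there are at least $r$ open steps, every example is drawn in one of the first $r$ of them.

(e) Every example is drawn at least $6b$ times during steps $1,\ldots,7n-1$.

Items (a), (b) and (e) follow from Chernoff and union bounds. For (c) and (d), each batch is independent of the past, so the failure probability is at most $(1-b/n)^r\le n^{-3}$ for each step and each example, respectively.

We also require that $\mathcal B_0$ contain exactly one offset example, and that the sample contain exactly one clock, which lies outside $\mathcal B_0$. This has probability $e^{-2}(1-b/n)+o(1)$. All requirements hold together with probability at least $1/20$.

**Invariants.** At time one, $0<x_1\le b/2$, $15b\le y_1\le26b$, $k_1\le m$ and $s=0$. We show by induction that up to time $T$,

$$
k\in\{0,1,\ldots,b\},\qquad x\in u\mathbb Z,\qquad-us\le x\le b,\qquad Y:=\vartheta y\in[4m,60m].\tag{12}
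$$

Anchors and offset examples never fire after step zero. A gate in the batch fires exactly when

$$
2k\le\varepsilon(x-\varepsilon Y).\tag{13}
$$

*The coordinate $k$.* If $k=0$, the gate with $\varepsilon=0$ fires. The clock lowers $k$ by at most one per step, so $k$ stays nonnegative. By (13), gates fire only if $k\le b/2$, so $k\le b/2+2m\le b$.

*The coordinate $x$.* A gate with $\varepsilon>0$ fires only if $x\ge4m\varepsilon$. The gates therefore lower a positive $x$ by at most $x/4$ in one step, and they leave a nonpositive $x$ unchanged. Hence $x\ge-us>-\omega$. It follows that only fresh bulk examples fire, and they do so exactly when drawn at an open step.

A positive $x\in u\mathbb Z$ remains at least $u$ after the gates act, so it cannot become negative in one step. The first negative value thus follows a step with $x=0$. No fresh example was drawn at that step, because $\omega>u$. By (c), fewer than $r$ fresh examples remain. After step zero, the bulk therefore adds at most $n\omega+r\le r+1$ to $x$ in total. Consequently $x\le b$, and the gates subtract at most $b/2+r+2\le0.6b$ from $x$ in total.

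*The coordinate $y$.* By the last bound, the gates add at most $0.6b\vartheta\le2m$ to $y$. Hence $y_1-s\le y\le y_1-s+2m$. When drawn, the clock fires exactly when $s\le y+k+ux$. Thus it fires if $s\le7b$, and it fires only if $2s\le y_1+2b$. This gives $4b\le y\le27b$ and completes the proof of (12).

**The cost of the open steps.** Call a step *active* if some gate fires. At an active step, the gate type that maximizes the right side of (13) fires. That side is a concave parabola in $\varepsilon$ with vertex $x/(2Y)$. During a run of consecutive steps with $x>0$, the coordinate $x$ does not increase. We count the active steps in three ranges.

- If $x>120m$, the maximizer is $\varepsilon=1$, and the gates lower $x$ by at least $m/4$. There are at most $2.4b/m$ such active steps in total.
- If $240mu\le x\le120m$, the maximizer is at least $x/(240m)$. Each run has $O(m\ln n)$ such active steps.
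- If $0<x<240mu$, an active step has $k=0$ and leaves $k\ge1$. The clock must fire before the next active step, which lowers $x$ by $u$. Each run has at most $240m$ such active steps.

Consider the steps up to and including the $(r+1)$-st open step, or all steps if there are fewer open steps. At most $2.4b/m+O(rm\ln n)$ of them are active. Each active step raises $k$ by at most $2m$, each firing of the clock lowers $k$ by one, and $k\ge0$. The number of firings of the clock in these steps is therefore at most

$$
m+4.8b+O(rm^2\ln n)\le5b.
$$

By (e), the clock fires at least $6b$ times before step $7n$. So the $(r+1)$-st open step occurs, and the clock fires again after it and before step $7n$. By (d), no example is fresh at that open step, so $x$ never increases again. Hence

$$
x\le-u\qquad(7n\le t\le T).\tag{14}
$$

**SGD follows the ideal process.** All coordinates of the examples lie in $Q^{-5}\mathbb Z$ and all coefficients lie in $Q^{-1}\mathbb Z$. Every ideal margin thus lies in $Q^{-11}\mathbb Z$. Let $H:=\eta/b$, $\zeta:=Q^{-12}$ and $\phi:=\ln(Q-1)$, so that $q(\phi)=\omega$.

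Define the actual distribution by adding $(2\phi/H)e_1$ to the offset example, and $-\zeta e_4$ to the gates and the clock. All examples have norm at most $1000$ and inner product at least $1/2$ with $e_0+e_1+e_2+4e_3+e_4$. After division by $1000$, the margin is at least $10^{-4}$. This rescaling changes the stepsize only by a constant factor.

Let $\hat w_t$ be $H$ times the combination of the actual examples with the ideal coefficients. Then $\hat w_1=w_1$. For $1\le t\le T$, the $e_1$ coordinate of $\hat w_t$ is $Hx+\phi$, its $e_4$ coordinate lies in $[H/3,H/2]$, and its other coordinates are $H$ times the ideal ones.

A bulk example with ideal margin zero has margin exactly $\phi$ at $\hat w_t$. Every other example has margin at least $\zeta H/4$ if its ideal margin is positive, and at most $-\zeta H/4$ otherwise. Hence one SGD step from $\hat w_t$ lands within $C\eta e^{-\zeta H/4}$ of $\hat w_{t+1}$. For each batch the step map is $C\eta$-Lipschitz, so

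$$
\|w_t-\hat w_t\|\le(C\eta)^{T+1}e^{-\zeta H/4}\le1\qquad(t\le T).
$$

The last inequality holds for large $n$ because $\zeta H\ge c\eta/n^{37}$, $T=n^2$ and $\eta\ge cn^{40}$.

By (14), for $7n\le t\le T$ every unseen bulk example has margin at most $-Hu+\phi+1<0$ at $w_t$. These examples have total probability at least $0.96(1-n^{-2})\ge0.9$. ∎
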